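\documentclass[12pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip\noindent{\bf Keywords:}\enspace#1}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\C{{\mathbb C}}
\def\NT{{\rm NT}}
\def\Ht{\operatorname{ht}}
\def\one{{\mathbf 1}}

\begin{document}

\title{Tarski-Definability of Non-Termination Sets of Loops with Real Eigenvalues or Diagonalizable Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The set of real inputs on which a linear loop runs forever need not be definable by a Tarski formula. We study how to decide whether it is, and how to compute the formula, when the guard is an arbitrary Tarski formula and all coefficients are real algebraic. For linear or solvable polynomial updates with real eigenvalues, we give a complete algorithm and prove that the problem is {\sc Tower}-complete. For diagonalizable linear updates, we prove that the problem is Turing-equivalent to Positivity for simple linear recurrences, whose decidability was recently announced. The main step holds unconditionally: if a diagonalizable loop has a non-terminating input in a given semi-algebraic set, then it has an algebraic one there. For unrestricted linear updates, the problem is at least as hard as the general Positivity Problem.

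\keywords{Linear loop, polynomial guard, non-termination set, Tarski formula, Positivity Problem}
\end{abstract}

\section{Introduction}

Since termination of programs is undecidable, much work has gone into single loops with a restricted assignment. Tiwari \cite{Tiw} proved that termination over the reals is decidable when the assignment is linear and the guard is a conjunction of linear inequalities. Xia and Zhang \cite{XZ} studied linear assignments with polynomial guards. Frohn, Hark and Giesl \cite{FHG} decided termination over the reals for solvable polynomial assignments with real eigenvalues and arbitrary Boolean combinations of polynomial inequalities as guards.

When a loop does not terminate, one would like to know exactly which inputs are responsible. They form the non-termination set, written \NT. Dai and Xia \cite{DX} computed \NT\ for homogeneous simple linear loops in two variables. They also gave a loop in three variables whose \NT\ is not semi-algebraic, that is, not definable by a Tarski formula. This raises the problem of telling the two situations apart and of finding the formula whenever there is one.

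Related work gives sufficient conditions or treats other sets. Gilbert and Tan \cite{GT}, Ahmadi and G\"unl\"uk \cite{AG} and Wang et al.\ \cite{WJO} gave conditions under which finitely many unrollings determine \NT. Bozga et al.\ \cite{BIK} computed \NT\ for classes of integer loops where it is always Presburger-definable. Ouaknine et al.\ \cite{OSW} analysed the eventually non-terminating inputs of diagonalizable loops. Almagor et al.\ \cite{ACOW} decided whether a single orbit has a semi-algebraic invariant avoiding a target. Frohn et al.\ \cite{FGGL} decided whether all runs have bounded length, for conjunctive linear guards and real eigenvalues.

We allow any Tarski formula with real algebraic coefficients as the guard, so \NT\ need not be convex. We obtain three results.
\begin{itemize}
\item For the loops of \cite{FHG}, and more generally when every eigenvalue has a real power, we decide whether \NT\ is semi-algebraic and compute it if it is. The problem is {\sc Tower}-complete, and the shortest formula can be non-elementary in the size of the loop.
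\item For diagonalizable linear assignments we do the same with an oracle for Positivity of simple linear recurrences, and we show that this oracle is necessary. A recent preprint \cite{Pos} gives an algorithm for that problem, which makes our procedure an ordinary algorithm. The key step needs no oracle: a non-empty intersection of \NT\ with a given semi-algebraic set contains an algebraic point.
\item An algorithm for all linear assignments would decide the general Positivity Problem. That problem is open, and its solution would have major consequences in Diophantine approximation \cite{OW1}.
\end{itemize}

Several tools come from earlier work. Chaining of iterations and eventual signs are used in \cite{FHG}. Root bounds, and the idea of eliminating the variables before taking eventual signs, appear in \cite{FGGL}. Our phases are a discrete form of Thom's lemma, and our group $H$ is related to the trajectory cones of \cite{ACOW}. The analysis of leading parts by sums of $S$-units follows \cite{OW2,OSW}. A Positivity oracle is used to analyse a single orbit in \cite{KKNOW}.

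Section \ref{sec:pre} states the main theorem and reduces loops to a normal form. Section \ref{sec:alg} presents the algorithm and proves it correct. One of its tests is trivial for real eigenvalues; Section \ref{sec:diag} implements that test in the diagonalizable case. Section \ref{sec:hard} deals with complexity, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We consider loops $(f,G)$ of the form
\[
{\rm while}\ (x\in G)\ \{x:=f(x)\},
\]
where $x$ ranges over $\R^d$, $f$ is a polynomial map and $G$ is semi-algebraic. All given sets and maps have real algebraic coefficients. When we say that \NT\ is not semi-algebraic, formulae with arbitrary real coefficients are excluded as well. We use quantifier elimination and cylindrical algebraic decomposition freely \cite{BPR}.

For $X\subseteq\R^d$ put
\[
X_m=\{x\mid f^n(x)\in X \text{ for } 0\le n<m\},\qquad X_\infty=\bigcap_m X_m .
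\]
Thus $\NT=\NT(f,G)=G_\infty$.

\begin{definition}
A map $f$ is {\em solvable} \cite{RK} if the variables split into blocks $x^{(1)},\dots,x^{(b)}$ that are updated by
\[
x^{(i)}:=A_ix^{(i)}+P_i(x^{(1)},\dots,x^{(i-1)}),
\]
with matrices $A_i$ and polynomial maps $P_i$. A loop has {\em type R} if $f$ is solvable and every eigenvalue $\lambda$ of every $A_i$ satisfies $\lambda^j\in\R$ for some $j\ge1$. It has {\em type D} if $f(x)=Ax$ with $A$ diagonalizable over $\C$.
\end{definition}

The {\em Positivity Problem} asks whether all terms of a given integer linear recurrence sequence, with non-zero characteristic roots, are non-negative. {\em Simple Positivity} is its restriction to recurrences without repeated roots.

Put $t_0=1$ and $t_{k+1}=2^{t_k}$. The class {\sc Tower} consists of the problems decidable in time $t_{p(n)}$ for some elementary function $p$. Completeness refers to elementary reductions \cite{Sch}.

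\begin{theorem}\label{th:main}
Consider the problem of deciding whether \NT\ is semi-algebraic.
\begin{enumerate}
\item For loops of type R it is decidable and {\sc Tower}-complete. A formula for \NT\ is computable whenever one exists, but the length of the shortest one has no elementary bound.
\item For loops of type D it is Turing-equivalent to Simple Positivity. With an oracle for Simple Positivity, a formula for \NT\ is computable whenever one exists.
\item For arbitrary linear assignments it is at least as hard as the Positivity Problem.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1.1 of the preprint \cite{Pos} states that Simple Positivity is decidable. Together with item 2, it gives decidability for type D. None of our proofs uses \cite{Pos}.
\end{remark}

For a tuple $\alpha$ of $s$ non-zero algebraic numbers, let $\Lambda(\alpha)=\{v\in\Z^s\mid\alpha^v=1\}$. A basis of this lattice is computable in elementary time \cite{Mas}.

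A loop is in {\em normal form} if $f(x)=Ax$ with $A$ invertible, and the numbers $\lambda/|\lambda|$, for $\lambda$ an eigenvalue of $A$, generate a torsion-free group.

\begin{lemma}\label{le:normal}
To decide whether \NT\ is semi-algebraic and to compute it, it suffices to treat loops in normal form, with positive eigenvalues for type R and with $A$ diagonalizable for type D.
\end{lemma}
\begin{proof}
For type R we first linearize, as in \cite{OBP}. Let $\delta\ge1$ bound the degrees of the $P_i$, and give weight $\delta^{i-1}$ to the variables of block $i$. Substituting $f$ does not raise weighted degrees. Let $\Phi(x)$ list the monomials of weighted degree at most $\delta^{b-1}$. Then $\Phi$ is injective, $\Phi\circ f=A\Phi$ for a matrix $A$, and $\NT(A,\Phi(G))=\Phi(\NT(f,G))$. After each $A_i$ is triangularized over $\C$, the substitution is triangular in a lexicographic order of the monomials. So the eigenvalues of $A$ are products of eigenvalues of the $A_i$, and each has a real power.

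Now let $f=A$. Take $k$ at least the dimension and divisible by the order of the torsion subgroup of $\langle\lambda/|\lambda| : \lambda\neq0\rangle$. The loop $(A^k,G_k)$ has the same \NT. Its restriction to $V=\operatorname{im}A^k$ is in normal form, and has positive eigenvalues for type R. Finally,
\[
\NT=\{x\in G_k\mid A^kx\in\NT\cap V\},
\]
so \NT\ is semi-algebraic if and only if $\NT\cap V$ is. \qed
\end{proof}

Let $(A,G)$ be in normal form. Write the distinct eigenvalues as $\lambda_j=r_j\omega_j$, $1\le j\le s$, with $r_j>0$ and $|\omega_j|=1$. Put
\begin{align*}
Z&=\{z\in(0,\infty)^s\mid z^v=1\text{ for all }v\in\Lambda(r)\},\\
T&=\{w\in\C^s\mid |w_j|=1 \text{ for all } j,\ w^v=1\text{ for all }v\in\Lambda(\omega)\}.
\end{align*}
The torus $T$ is connected because $\Z^s/\Lambda(\omega)$ is torsion-free. By Kronecker's theorem, every tail of the sequence $(\omega^n)$ is dense in $T$.

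Let $D(\xi)$ multiply the generalized eigenspace of $\lambda_j$ by $\xi_j$. Then $A=D(\lambda)U$ with $U$ unipotent, and $U^t$ is polynomial in $t$. The group
\[
H=Z\times\R\times T\quad\text{acts on $\R^d$ by}\quad (z,t,w)\,x=D(zw)U^tx .
\]
The action is real, since $zw$ takes conjugate values at conjugate eigenvalues. The group $H$ is commutative, semi-algebraic and a connected analytic manifold. We write $\one$ for its identity. The element $g=(r,1,\omega)$ acts as $A$.

\begin{lemma}\label{le:closed}
Every polynomial function $\psi$ on $H$ is a finite sum
\begin{equation}\label{eq:closed}
\psi(z,t,w)=\sum_{\mu,k}c_{\mu,k}\,\chi_\mu(z,w)\,t^k,
\end{equation}
where the $\mu$ are distinct and $\chi_\mu$ is a monomial $z^vw^{v'}$ with $\chi_\mu(r,\omega)=\mu$. If $\psi(g^n)=0$ for all $n\in\N$, then $\psi=0$.
\end{lemma}
\begin{proof}
The real and imaginary parts of $w_j$ are Laurent polynomials in $w_j$. If two monomials agree at $(r,\omega)$, then so do their moduli and their arguments, and hence they agree on $Z\times T$. This gives (\ref{eq:closed}). Now $\psi(g^n)=\sum c_{\mu,k}\mu^nn^k$, and the sequences $\mu^nn^k$ are linearly independent. \qed
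\end{proof}

For $\psi(h)=q(hx)$, with $q$ a polynomial, the $c_{\mu,k}$ are computable polynomials in $x$. If $\psi$ is real and does not depend on $w$, we may take all $\mu$ and $\chi_\mu$ positive. Two standard facts then hold.
\begin{itemize}
\item[(F1)] For large $n$, the sign of $\psi(g^n)$ is that of the non-zero $c_{\mu,k}$ with lexicographically largest $(\mu,k)$, or $0$ if there is none. For each $h\in H$, the sequence $\psi(g^nh)$ has the same {\em eventual sign}.
\item[(F2)] If $\psi\ne0$, then $\psi(g^n)=0$ for at most $\sum_\mu(1+\max k)$ values of $n$ \cite[Part V, No.~75]{PS}.
\end{itemize}

\section{The algorithm}\label{sec:alg}

Throughout this section $(A,G)$ is in normal form. We cut $\R^d$ into finitely many pieces that orbits visit in a fixed order, and compute \NT\ piece by piece.

Let $G^\circ=\{x\mid Tx\subseteq G\}$. Since $T$ is compact, finitely many $T$-invariant polynomials separate its orbits. Such polynomials can be found by search, because invariance and separation are first-order properties. Quantifier elimination then describes $G^\circ$ by the signs of $T$-invariant polynomials. For type R the torus is trivial, so $G^\circ=G$ and no search is needed.

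For each polynomial $p$ of this description, (\ref{eq:closed}) gives positive numbers $\mu_1,\dots,\mu_l$, possibly repeated, such that the chain
\begin{equation}\label{eq:chain}
q_0=p,\qquad q_j(x)=q_{j-1}(Ax)-\mu_jq_{j-1}(x)
\end{equation}
ends with $q_l=0$. A {\em phase} is a non-empty set obtained by fixing the signs of all polynomials of all these chains. Each phase is $T$-invariant, and is either contained in $G^\circ$ or disjoint from it.

Lemma \ref{le:phase} below orders the phases so that $AQ\subseteq Q\cup W$ for every phase $Q$, where $W$ is the union of the earlier phases. Suppose that $S=\NT\cap W$ is semi-algebraic and has been computed. Then for each $m\ge1$ we can compute
\[
S^{(m)}:=\NT\cap(Q\setminus Q_m)=\bigcup_{n=1}^{m-1}\big((Q\cap G)_n\cap A^{-n}S\big).
\]
The difficulty lies with the points that stay in $Q$ for a long time.

Call $x\in Q$ {\em critical} if the truth value of ``$hx\in\NT$'' is not constant on any neighbourhood of $\one$ in $H$. Let $\Gamma$ be the set of critical points of $Q$. Let $\Gamma^*=\Gamma\setminus Q_2$ consist of those about to leave $Q$.

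\begin{algorithm}
\caption{\tt TarskiNT}
\DontPrintSemicolon
\KwIn{A loop $(A,G)$ in normal form.}
\KwOut{A Tarski formula for \NT, or {\sc No} if there is none.}
Compute $H$, $G^\circ$ and the ordered list of phases; $S:=\emptyset$\;
\ForEach{phase $Q$, in order}{
 \uIf{$Q_2=\emptyset$}{$S:=S\cup S^{(2)}$\;}
 \uElseIf{$Q\subseteq G^\circ$}{
  {\bf Test I:} is $\Gamma\cap Q_m=\emptyset$ for some $m\ge1$? \quad // Lemma \ref{le:crit}\;
  If not, return {\sc No} \quad // Lemma \ref{le:nec}\;
  Compute $\NT\cap Q$ from such an $m$ and add it to $S$ \quad // Lemma \ref{le:suf}\;}
 \Else{
  {\bf Test II:} is $\NT\cap Q_m=\emptyset$ for some $m\ge1$?\;
  If not, return {\sc No} \quad // Lemma \ref{le:torus}\;
  $S:=S\cup S^{(m)}$ for such an $m$\;}
}
return $S$\;
\end{algorithm}

\begin{lemma}\label{le:phase}
The phases can be ordered as stated above. In particular, an orbit never returns to a phase that it has left. For a phase $Q$ with $Q_2\neq\emptyset$, the following hold.
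\begin{enumerate}
\item If $x\in Q$, then $hx\in Q$ for all $h$ near $\one$.
\item There is a computable $\ell$ such that, if $x\in Q\setminus Q_2$, then $hx\notin Q_\ell$ for all $h$ near $\one$.
\item $Q_\infty$ is semi-algebraic and computable. If $x\in Q_\infty$ and $hx\in Q$, then $hx\in Q_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw an edge from $Q$ to $Q'$ if $AQ$ meets $Q'$. By (\ref{eq:chain}), passing from $x$ to $Ax$ cannot lower the sign of $q_{j-1}$ if $q_j(x)\ge0$, and cannot raise it if $q_j(x)\le0$. So if the sign of $q_j$ is constant along a cycle, the sign of $q_{j-1}$ is monotone along that cycle and hence constant. As $q_l=0$, every cycle stays in one phase. This gives the ordering.

1. Take $y\in Q_2$. If $q_{j-1}$ is zero on $Q$, then $q_j(y)=0$, so $q_j$ is zero on $Q$. The members of a chain that are zero on $Q$ therefore form a final segment. By (\ref{eq:chain}) they vanish at all $A^nx$, and by Lemma \ref{le:closed} they vanish on $Hx$. The other members keep their signs near $x$.

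2. Consider the polynomials of the chains that are non-zero on $Q$. By (F2), their total number of zeros along the orbit of $x$ is at most a computable $\nu$ independent of $x$. So for some $n$ with $1\le n\le\nu+1$, none of them vanishes at $A^nx$. The remaining polynomials do vanish there, and $A^nx\notin Q$. Hence one of the former has at $A^nx$ the sign opposite to its sign on $Q$. This persists near $x$, and we take $\ell=\nu+2$.

3. Since orbits do not return, $x\in Q$ lies in $Q_\infty$ if and only if the eventual signs along its orbit are those of $Q$. Now apply (F1). \qed
\end{proof}

In the next three lemmas, $Q\subseteq G^\circ$, $Q_2\ne\emptyset$, and $S$ has been computed.

\begin{lemma}\label{le:crit}
For $x\in Q_2$, we have $x\in\Gamma$ if and only if $Ax\in\Gamma$. Test I is decidable, and a suitable $m$ can be computed when one exists.
\end{lemma}
\begin{proof}
For $h$ near $\one$ we have $hx\in Q\subseteq G$. So $hx\in\NT$ if and only if $hAx=Ahx\in\NT$, which proves the first claim.

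By items 1 and 3 of Lemma \ref{le:phase}, no point of $Q_\infty$ is critical. Thus the orbit of a critical point consists of critical points until it leaves $Q$, and the last of them lies in $\Gamma^*$. Since orbits do not return, we obtain
\begin{equation}\label{eq:test}
\Gamma\cap Q_{m+1}=\emptyset\iff A^mQ\cap\Gamma^*=\emptyset .
\end{equation}

For $x\in Q\setminus Q_2$, items 1 and 2 let us replace \NT\ by $S^{(\ell)}$ in the definition of a critical point. So $\Gamma^*$ is semi-algebraic and computable. Compute a quantifier-free formula in $(z,t)$ for the condition $(z,t,1)Q\cap\Gamma^*=\emptyset$. As $Q$ is $T$-invariant, substituting $(r^m,m)$ gives the right side of (\ref{eq:test}). By (F1) we can decide whether this holds for all large $m$. The left side of (\ref{eq:test}) is monotone in $m$, so this decides Test I. If the answer is positive, we find $m$ by search. \qed
\end{proof}

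\begin{lemma}\label{le:nec}
If \NT\ is semi-algebraic, then $\Gamma\cap Q_m=\emptyset$ for some $m$.
\end{lemma}
\begin{proof}
Let \NT\ be described by the signs of $f_1,\dots,f_k$. Let $m$ be the dimension of the space of polynomials of degree at most $\sum\deg f_i$, and suppose $x\in\Gamma\cap Q_m$.

Let $\varphi$ be the product of those $f_i$ that do not vanish identically on $Hx$. Since $H$ is a connected analytic manifold, $\varphi$ does not vanish identically on $Hx$. If $y\in Hx$ and $\varphi(y)\neq0$, then the signs of all $f_i(hy)$ are constant for $h$ near $\one$, so $y$ is not critical. Hence $\varphi(A^nx)=0$ for $0\le n<m$.

By the Cayley--Hamilton theorem for the map $q\mapsto q\circ A$, the sequence $\varphi(A^nx)$ satisfies a linear recurrence of order $m$. It is therefore zero, which contradicts Lemma \ref{le:closed}. \qed
\end{proof}

\begin{lemma}\label{le:suf}
If $\Gamma\cap Q_m=\emptyset$, then $\NT\cap Q$ is semi-algebraic and computable.
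\end{lemma}
\begin{proof}
Take a cylindrical decomposition adapted to
\[
\Omega=\{(x,h)\in\R^d\times H\mid hx\in Q_m\},
\]
with the coordinates of $x$ first. Let $\Omega^1,\dots,\Omega^k$ be the cells contained in $\Omega$. Each fibre $\Omega^i(x)\subseteq H$ is empty or connected. Since $Q_m$ has no critical point, the truth value of ``$hx\in\NT$'' is locally constant on $\Omega^i(x)$, and hence constant.

For each $x$ define a graph on $\{1,\dots,k\}$ as follows.
\begin{itemize}
\item There is an edge from $i$ to $j$ if some $h\in\Omega^i(x)$ has $gh\in\Omega^j(x)$.
\item The vertex $i$ is initial if $\one\in\Omega^i(x)$.
\item The vertex $i$ is final if some $h\in\Omega^i(x)$ has $hx\in S^{(m+1)}$.
\end{itemize}
Each of these conditions is semi-algebraic in $x$. Let $X$ be the set of $x\in Q_m$ whose graph has a path from an initial vertex to a final one. Paths with at most $k$ vertices suffice, so $X$ is semi-algebraic and computable.

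The truth value is the same at both ends of an edge, because $Q_m\subseteq G$. It is true at a final vertex. Hence $X\subseteq\NT$.

Conversely, let $x\in\NT\cap(Q_m\setminus Q_\infty)$, and let $n$ be the last index with $A^nx\in Q_m$. Then $x,Ax,\dots,A^nx\in Q_m$ and $A^nx\in S^{(m+1)}$. The fibres containing $\one,g,\dots,g^n$ give a path, so $x\in X$. Therefore
$\NT\cap Q=Q_\infty\cup S^{(m)}\cup X$. \qed
\end{proof}

\begin{lemma}\label{le:torus}
If \NT\ is semi-algebraic and $Q\cap G^\circ=\emptyset$, then $\NT\cap Q_m=\emptyset$ for some $m$.
\end{lemma}
\begin{proof}
The set $M=\{h\in H\mid h\,\NT\subseteq\NT\}$ is a semi-algebraic semigroup containing every $g^n$, $n\in\N$. Let $\psi$ be the product of those polynomials in a description of $M$ that are not identically zero on $H$. Then $\psi\neq0$, so $\psi(g^n)\ne0$ for some $n$ by Lemma \ref{le:closed}.

Thus $M$ contains a neighbourhood of $g^n$, and in particular $g^nO$ for a neighbourhood $O$ of the identity in $T$. As $T$ is compact and connected, $O^j=T$ for some $j$. Hence $g^{nj}T\subseteq M$. So $A^{nj}x\in G^\circ$ for every $x\in\NT$, and $m=nj+1$ works. \qed
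\end{proof}

\begin{theorem}\label{th:alg}
Given a procedure that answers Test II and supplies $m$, the algorithm {\tt TarskiNT} terminates and is correct. For type R no such procedure is needed.
\end{theorem}
\begin{proof}
There are finitely many phases. By induction and Lemmas \ref{le:crit} and \ref{le:suf}, $S$ is always the part of \NT\ lying in the phases already treated. The answer {\sc No} is justified by Lemmas \ref{le:nec} and \ref{le:torus}. For type R we have $G^\circ=G$, so Test II is reached only when $Q\cap G=\emptyset$. It then succeeds with $m=1$. \qed
\end{proof}

\begin{example}
The three-variable loop of \cite{DX} has $A=\operatorname{diag}(2,3,5)$ and guard $q_0=x_1+2x_2+x_3\ge0$. Here $Z=(0,\infty)^3$, $q_1=2x_2+3x_3$ and $q_2=6x_3$. Let $Q$ be the phase $q_0>0$, $q_1<0$, $q_2>0$.

The point $y=(\frac12,-\frac13,\frac15)$ lies in $\NT\cap Q$, and $q_0(Ay)=0$. Lowering its first coordinate gives a terminating input, so $y\in\Gamma^*$. All the points $A^{-m}y$ lie in $Q$, so Test I fails. These are the points used in the proof in \cite{DX}.
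\end{example}

\begin{example}
Take the assignment $x:=x+1$ and the guard $x\notin[0,\frac12)\cup[\alpha,\alpha+\frac12)$, where $\alpha\ge\frac12$. On the negative half-line, \NT\ is periodic. So it is semi-algebraic if and only if the two intervals cover $\R/\Z$, that is, $\alpha\in\frac12+\Z$. For $\alpha=\frac52$ we get $\NT=[1,\frac32)\cup[2,\frac52)\cup[3,\infty)$, although the sets $G_m$ never stabilize. Thus neither the eigenvalues nor finite unrolling decide the question.
\end{example}

\section{Diagonalizable case}\label{sec:diag}

Test II for type D rests on the following theorem.

\begin{theorem}\label{th:wit}
Let $(A,G)$ be a loop of type D and $I$ a semi-algebraic set, all with real algebraic coefficients. If $\NT\cap I\neq\emptyset$, then $\NT\cap I$ contains a point with algebraic coordinates.
\end{theorem}

\begin{remark}
Each set $I\cap G_N$ contains an algebraic point, but their intersection can be a Cantor set. We take an algebraic point of $I\cap G_N$, of height $O(N)$, near a non-terminating input. Its small height protects it after some time $LN$. A good choice of $N$ protects it between the times $N$ and $LN$.
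\end{remark}

For a tuple $c$ of algebraic numbers, $\Ht(c)$ is the largest absolute logarithmic Weil height of its entries. The absolute values $\|\cdot\|_v$ of a number field are normalized to satisfy the product formula. We use two known results.

\begin{proposition}[{\cite[Theorem 2]{Ev}}]\label{pr:ev}
Let $K$ be a number field, $\mathcal S$ a finite set of places containing the infinite ones, $v\in\mathcal S$, $k\ge1$ and $\varepsilon>0$. There is $C>0$ such that, for all algebraic integers $x_1,\dots,x_k\in K$ with no vanishing non-empty subsum,
\[
\Big(\prod_{j}\prod_{v'\in\mathcal S}\|x_j\|_{v'}\Big)\,\|x_1+\dots+x_k\|_v\ \ge\ C\,B^{-\varepsilon}\max_j\|x_j\|_v ,
\]
where $B$ is the largest modulus of a conjugate of any $x_j$.
\end{proposition}

\begin{proposition}[{\cite[Chapter 13]{BPR}}]\label{pr:sample}
Let a non-empty subset of $\R^d$ be described by the signs of $s$ integer polynomials of degree at most $\delta$, with coefficients of at most $\tau$ bits. Then it contains an algebraic point of degree $O(1)$ and height $O(\tau+\log s)$. The constants depend only on $d$ and $\delta$.
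\end{proposition}

Proposition \ref{pr:sample} extends to coefficients in a fixed real number field, by adding a variable for a generator of the field.

\begin{lemma}\label{le:unit}
Fix $K,\mathcal S,v,k$ as above, and $\eta>0$. There is $\kappa$ with the following property. If $c\in K^k$, if $u_1,\dots,u_k$ are $\mathcal S$-units with the same value $\|u_j\|_v=\rho$, and if $\sum c_ju_j\neq0$, then
\[
\Big\|\sum c_ju_j\Big\|_v\ge\rho\,\exp\big(-\kappa(1+\Ht(c))-\eta\Ht(u)\big).
\]
\end{lemma}
\begin{proof}
Enlarge $\mathcal S$ so that, with each finite place, it contains all places over the same prime. Delete vanishing subsums until none is left. Let $\alpha$ and $\beta$ be the least positive integers that make all $\alpha c_j$ and all $\beta u_j$ integral. Then $\log\alpha=O(\Ht(c))$, $\log\beta=O(\Ht(u))$, and $\beta$ is an $\mathcal S$-unit.

Apply Proposition \ref{pr:ev} to $x_j=\alpha\beta c_ju_j$. The factors $\beta u_j$ do not affect the double product, which is therefore at most $\exp O(1+\Ht(c))$. Moreover, $\log B=O(1+\Ht(c)+\Ht(u))$ and $\|c_j\|_v\ge\exp(-O(\Ht(c)))$. A small enough $\varepsilon$ gives the claim. \qed
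\end{proof}

Call $(\gamma_1,\dots,\gamma_k)$ {\em admissible} if the $\gamma_j$ are algebraic numbers of modulus $1$ and no quotient $\gamma_i/\gamma_j$ with $i\ne j$ is a root of unity. The next estimate is of the kind given by the Subspace Theorem with moving targets \cite{RV}. We prove the form that we need.

\begin{lemma}\label{le:moving}
Let $\gamma$ be admissible, $\delta\ge1$ and $\varepsilon>0$. There is $L$ such that
\[
\Big|\sum c_j\gamma_j^n\Big|\ge e^{-\varepsilon n}
\]
for every non-zero tuple $c$ of algebraic numbers of degree at most $\delta$ and every $n\ge L(1+\Ht(c))$.
\end{lemma}
\begin{proof}
Let $K=\mathbb Q(\gamma)$, choose $\mathcal S$ so that the $\gamma_j$ are $\mathcal S$-units, and put $\tau=1+\Ht(c)$. The degree $[K(c):K]$ is bounded.

We first show that $\sum c_j\gamma_j^n=0$ implies $n=O(\tau)$. Divide by a non-zero $c_j$ and take the trace to $K$. This gives a relation of the same form with a non-zero tuple in $K^k$ of height $O(\tau)$. Choose a minimal vanishing subsum with non-zero coefficients. It has at least two terms.

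An element of $K$ that has absolute value $1$ at every place is a root of unity. So at some $v\in\mathcal S$ the values $\|\gamma_j\|_v$ in this subsum are not all equal. Let $\rho>\rho'$ be the two largest values. By minimality, the terms with $\|\gamma_j\|_v=\rho$ have a non-zero sum. By Lemma \ref{le:unit}, its $v$-value is at least $\rho^ne^{-\eta n-O(\tau)}$, where we fix $\eta<\log(\rho/\rho')$. The other terms contribute at most $\rho'^{\,n}e^{O(\tau)}$. Hence $n=O(\tau)$. The constant is uniform, as there are finitely many choices of subsum and place.

Now suppose the sum is non-zero. Its norm to $K$ is $\prod_\sigma\sum_j\sigma(c_j)\gamma_j^n$, where $\sigma$ runs over the $K$-embeddings of $K(c)$ into $\C$. This is a non-zero linear combination of boundedly many $\mathcal S$-units of modulus $1$ and height $O(n)$, with coefficients in $K$ of height $O(\tau)$. By Lemma \ref{le:unit} its modulus is at least $e^{-\varepsilon n/2-O(\tau)}$. Each factor has modulus at most $e^{O(\tau)}$, and the claim follows. \qed
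\end{proof}

With transcendental coefficients, such a sum can be exponentially small infinitely often. However, these times leave long gaps.

\begin{lemma}\label{le:gap}
Let $\varphi_1,\dots,\varphi_b$ be sequences of the form $\sum_jc_j\gamma_j^n$, each with an admissible $\gamma$ and a non-zero complex tuple $c$. Let $\eta>0$ and let $L\ge1$ be an integer. There are arbitrarily large $N$ such that $|\varphi_i(n)|\ge e^{-\eta n}$ for all $i$ and all $n\in[N,LN]$.
\end{lemma}
\begin{proof}
Suppose that for every large $N$ the inequality fails for some $i$ and some $n\in[N,LN]$. Let $k_0$ bound the numbers of terms of the $\varphi_i$. Let $L'\ge2$ be a large integer, to be chosen depending only on the tuples $\gamma$.

Apply the assumption to the $bk_0$ intervals starting at $(LL')^jN$, $0\le j<bk_0$. By the pigeonhole principle, one sequence $\varphi(n)=\sum_{j=1}^kc_j\gamma_j^n$ fails at indices $n_1<\dots<n_k$ with
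\[
n_1\ge N,\qquad n_{l+1}\ge L'n_l,\qquad n_k\le(LL')^{bk_0}N .
\]

Let $\Delta_l=\det(\gamma_j^{n_i})_{i,j\le l}$. Clearly $\Delta_1\ne0$. Expanding along the last row writes $\Delta_{l+1}$ as a combination of the $\gamma_j^{n_{l+1}}$. The coefficients lie in $\mathbb Q(\gamma)$ and have height $O(n_l)$, and one of them is $\Delta_l$. For $L'$ large enough, Lemma \ref{le:moving} and induction give $\Delta_k\ne0$.

Now $\Delta_k$ is a non-zero sum of $k!$ many $\mathcal S$-units of modulus $1$ and height $O(N)$. By Lemma \ref{le:unit}, $|\Delta_k|\ge e^{-\eta N/2}$ when $N$ is large. On the other hand, Cramer's rule gives $|c_j\Delta_k|\le k!\,e^{-\eta N}$ for every $j$. Since $c\ne0$, this is a contradiction for large $N$. \qed
\end{proof}

Let $(A,G)$ be diagonalizable and in normal form, and let $G$ be given by a formula in the signs of $p_1,\dots,p_b$. By Lemma \ref{le:closed},
\[
p_i(A^nx)=\sum_\mu c_{i,\mu}(x)\mu^n .
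\]
Call $i$ {\em active} at $x$ if some $c_{i,\mu}(x)$ is non-zero. In that case let $\rho_i(x)$ be the largest modulus of such a $\mu$, and define the {\em leading part}
\[
\varphi_i(x,w)=\sum_{|\mu|=\rho_i(x)}c_{i,\mu}(x)\,\chi_\mu(1,w),\qquad w\in T .
\]
For inactive $i$ put $\varphi_i(x,w)=0$. The leading parts are real-valued. By the normal form, the numbers $\mu/\rho_i(x)$ occurring in $\varphi_i$ form an admissible tuple. For active $i$, the error
\begin{equation}\label{eq:err}
\rho_i(x)^{-n}p_i(A^nx)-\varphi_i(x,\omega^n)
\end{equation}
tends to zero exponentially.

Let $E$ be the set of $x$ with the following property: at every $w\in T$ where no active $\varphi_i(x,w)$ vanishes, the signs of the $\varphi_i(x,w)$ satisfy the formula for $G$. Splitting into cases according to which $c_{i,\mu}(x)$ vanish shows that $E$ is semi-algebraic and computable. Every such $w$ is a limit of a subsequence of $(\omega^n)$, so these signs occur along the orbit of $x$. Hence $\NT\subseteq E$.

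We can now prove Theorem \ref{th:wit}.

\begin{proof}
We may assume normal form. Indeed, in the notation of Lemma \ref{le:normal}, it suffices to find an algebraic point of $\NT\cap A^k(I\cap G_k)$. Its fibre in $I\cap G_k$ is non-empty and has algebraic coefficients, so it contains an algebraic point.

Let $y\in\NT\cap I$. Shrink $I$, keeping $y$, so that $I$ is bounded, $I\subseteq E$, and the same $c_{i,\mu}$ vanish at all points of $I$. From now on $i$ ranges over the active indices. There are $\varepsilon>0$ and $n_0$ such that (\ref{eq:err}) has modulus less than $e^{-\varepsilon n}$ for all $x\in I$ and $n\ge n_0$. For these $x$ and $n$,
\begin{equation}\label{eq:safe}
|\varphi_i(x,\omega^n)|\ge e^{-\varepsilon n}\text{ for all }i\quad\Longrightarrow\quad A^nx\in G .
\end{equation}

For $N\ge1$, let $B^N$ be a box containing $y$, with sides at most $e^{-2N}$ and rational corners of $O(N)$ bits. The set $I\cap G_N\cap B^N$ contains $y$. It is described by $O(N)$ polynomials of bounded degree over a fixed number field, with coefficients of $O(N)$ bits. By Proposition \ref{pr:sample}, it contains an algebraic point $y_N$ of bounded degree and height $O(N)$.

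By Lemma \ref{le:moving} there is an integer $L\ge1$, independent of $N$, such that $y_N$ satisfies the hypothesis of (\ref{eq:safe}) for all $n\ge LN$.

Put $\eta=\min(\varepsilon/2,1/L)$. By Lemma \ref{le:gap} there are arbitrarily large $N$ with
\[
|\varphi_i(y,\omega^n)|\ge e^{-\eta n}\ge e^{-N}\qquad\text{for all $i$ and all } n\in[N,LN].
\]
Replacing $y$ by $y_N$ changes $\varphi_i$ by $O(e^{-2N})$, uniformly on $T$. So for a large such $N\ge n_0$, we have
\[
|\varphi_i(y_N,\omega^n)|\ge\tfrac12e^{-\eta n}\ge e^{-\varepsilon n}
\]
on the same interval. By (\ref{eq:safe}), $A^ny_N\in G$ for all $n\ge N$. Since $y_N\in I\cap G_N$, we conclude that $y_N\in\NT\cap I$. \qed
\end{proof}

\begin{lemma}\label{le:halt}
Let $(A,G)$ be diagonalizable and in normal form. Emptiness of \NT\ is decidable. With an oracle for Simple Positivity, so is membership of an algebraic point in \NT.
\end{lemma}
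\begin{proof}
If $E\neq\emptyset$, take an algebraic $x\in E$. By Lemma \ref{le:moving}, each active leading part eventually exceeds the error (\ref{eq:err}) in modulus. So $A^nx\in\NT$ for large $n$. Hence $\NT\ne\emptyset$ if and only if $E\neq\emptyset$.

For membership, we compute an $N$ from which on all active leading parts exceed their errors. Then $x\in\NT$ if and only if $x\in E\cap G_N$.

Consider one leading part $\varphi(n)=\sum c_j\gamma_j^n$, with all $c_j\ne0$. Its error is at most $C\theta^n$ for computable $C$ and $\theta\in(0,1)$. Let $\sigma$ run over the complex embeddings of $\mathbb Q(c,\gamma)$, and put
\[
\rho_\sigma=\max_j|\sigma(\gamma_j)|,\qquad \rho=\prod_\sigma\rho_\sigma,\qquad u_n=\prod_\sigma\sigma(\varphi(n)).
\]
Choose a rational $\beta$ with $\theta\rho<\beta<\rho$. Applying Lemma \ref{le:moving} to the dominant terms of each $\rho_\sigma^{-n}\sigma(\varphi(n))$ shows that $u_n^2-\beta^{2n}\ge0$ for all large $n$.

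The sequence $u_n^2-\beta^{2n}$ is a simple rational linear recurrence sequence. It becomes an integer one after multiplication by $a^{n+1}$ for a suitable positive integer $a$. So the oracle, applied to successive tails, finds an index from which on $|u_n|\ge\beta^n$. Dividing by the trivial bounds $|\sigma(\varphi(n))|\le\rho_\sigma^n\sum_j|\sigma(c_j)|$ for $\sigma\ne{\rm id}$ gives $|\varphi(n)|\ge C'(\beta/\rho)^n$, with $C'>0$ computable. This exceeds $C\theta^n$ from a computable index on. \qed
\end{proof}

\begin{lemma}\label{le:bounded}
Let $(A,G)$ be diagonalizable and in normal form, and let $I$ be a given semi-algebraic set. With an oracle for Simple Positivity, one can decide whether $I\cap G_m=\emptyset$ for some $m$, and find such an $m$.
\end{lemma}
\begin{proof}
Passing to the vector of all monomials up to a suitable degree, we may assume that the $p_i$ are linear forms. This preserves diagonalizability and normal form.

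Define a new loop on tuples $y=(y_1,\dots,y_d)$ of vectors in $\R^d$. It applies $A$ to each $y_k$. Its guard is the formula for $G$, with the sign of $p_i$ replaced by the first non-zero sign among $p_i(y_1),\dots,p_i(y_d)$, or by $0$ if there is none. Let $\hat I$ be the semi-algebraic set of $y$ such that for every $\varepsilon>0$ there are $a_1,\dots,a_d>0$ with
\[
a_{k+1}<\varepsilon a_k\ \ (1\le k<d)\qquad\text{and}\qquad\sum_ka_ky_k\in I .
\]
For fixed $y$ and $n$ and all small $\varepsilon$, the point $A^n\sum a_ky_k$ lies in $G$ if and only if $(A^ny_k)_k$ satisfies the new guard.

We claim that $I\cap G_m\neq\emptyset$ for all $m$ if and only if the new loop has a non-terminating input in $\hat I$. The preceding observation gives the ``if'' direction.

Conversely, take $x_m\in I\cap G_m$. Along a subsequence we can write $x_m=\sum_ka_{m,k}y_k$ with fixed $y_k$, with $a_{m,k}>0$, and with $a_{m,k+1}/a_{m,k}\to0$. Indeed, if $x_m=0$ infinitely often, take all $y_k=0$. Otherwise let $y_1$ be a limit of $x_m/\|x_m\|$ and put $a_{m,1}=\langle x_m,y_1\rangle$. The remainder $x_m-a_{m,1}y_1$ is $o(a_{m,1})$ and lies in $y_1^\perp$, and we repeat the argument there. Then $y\in\hat I$, and $y$ is non-terminating by the same observation. This proves the claim.

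Now run two searches in parallel. One looks for $m$ with $I\cap G_m=\emptyset$. The other looks for a non-terminating algebraic point of $\hat I$, using Lemma \ref{le:halt}. By the claim and Theorem \ref{th:wit}, exactly one of them succeeds. \qed
\end{proof}

\begin{proposition}\label{pr:test2}
For type D, Test II can be carried out with an oracle for Simple Positivity.
\end{proposition}
\begin{proof}
Put $Q'=Q\cap G$. The set $\NT\cap Q_\infty$ equals $\NT(A,Q')$, and Lemma \ref{le:halt} decides whether it is empty. If it is not, the test fails.

Otherwise, every orbit starting in $\NT\cap Q$ has a last point in $Q$. These last points form the known set $I=Q'\cap A^{-1}S$. So $\NT\cap Q_m\ne\emptyset$ if and only if some $x\in I$ has $A^{-n}x\in Q'$ for $0\le n<m$. Apply Lemma \ref{le:bounded} to $(A^{-1},Q')$ and $I$. \qed
\end{proof}

\section{Complexity}\label{sec:hard}

All our lower bounds come from one construction.

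\begin{lemma}\label{le:gadget}
Let $(f,G)$ be a loop with $f$ affine and invertible, and let $I$ be semi-algebraic. Let $P$ be the loop with assignment $(\tau,x):=(2\tau,f^{-1}(x))$ and guard
\[
\tau\ge2\ \vee\ (0<\tau<1\wedge x\in G)\ \vee\ (\tau=1\wedge x\in I\cap G).
\]
Then, with $G_n$ taken with respect to $f$,
\[
\NT(P)=\{\tau\ge2\}\cup\bigcup_{n\ge0}\{2^{-n}\}\times f^n(I\cap G_{n+1}).
\]
This set is semi-algebraic if and only if $I\cap G_m=\emptyset$ for some $m$.
\end{lemma}
\begin{proof}
The loop stops at once if $\tau\le0$. If $0<\tau<2$ and $\tau$ is not a power of $2$, it stops at the latest when $\tau$ enters $(1,2)$. If $\tau=2^{-n}$, it runs forever exactly when $f^{-n}(x)\in I\cap G_{n+1}$. This gives the formula. If infinitely many terms of the union are non-empty, its projection to the $\tau$-axis has infinitely many isolated points and is not semi-algebraic. Otherwise the union is finite. \qed
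\end{proof}

We now complete the proof of Theorem \ref{th:main}.

\begin{proof}
The algorithms are given by Lemma \ref{le:normal}, Theorem \ref{th:alg} and Proposition \ref{pr:test2}.

\smallskip\noindent{\em Hardness in items 2 and 3.}
Write a recurrence sequence as $u_n=bM^nx_0$, where $M$ is its companion matrix. This matrix is invertible, and it is diagonalizable if the recurrence is simple. Apply Lemma \ref{le:gadget} with $f=M$, $I=\{x_0\}$ and $G=\{x\mid bx\ge0\}$. Then $\NT(P)$ is semi-algebraic if and only if some $u_n$ is negative.

\smallskip\noindent{\em Upper bound in item 1.}
The normal form, the group $H$ and the phases are computed in elementary time. In particular, the number of phases is elementary.

In Test I, the finitely many sequences to which (F1) is applied have positive algebraic bases and algebraic coefficients. By the usual separation bounds for algebraic numbers, they take their eventual signs from an index that is elementary in their size. Hence $m$ is elementary in the size of the loop and of the current $S$.

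Each phase thus costs a bounded number of nested quantifier eliminations and cylindrical decompositions on data of elementary size. So one fixed elementary function bounds its cost in terms of the current data. Iterating this function an elementary number of times stays within {\sc Tower}.

\smallskip\noindent{\em Length of the formula.}
Use variables $c,s,w$ with the assignment
\[
(c,s,w):=(c+1,\ s+2c+1,\ 2w),
\]
and variables $a_0,\dots,a_k$ that do not change. Let $I$ require $c=s=0$ and $w=a_0=1$. Then $(c,s,w)=(n,n^2,2^n)$ at time $n$. Let $G$ contain the conditions
\begin{equation}\label{eq:tower}
c=a_i\ \rightarrow\ a_{i+1}=w\qquad(0\le i<k).
\end{equation}
By induction on $i$, an input in $I$ that satisfies them up to time $t_k$ has $a_i=t_i$ for all $i$. That input satisfies them forever.

Add the condition $c\le a_k$ to $G$. Then $I\cap G_{n+1}\neq\emptyset$ exactly for $n\le t_k$. The loop $P$ has size polynomial in $k$. Its \NT\ is semi-algebraic, and the projection to the $\tau$-axis has $t_k+1$ isolated points. By quantifier elimination, the number of such points is elementary in the length of any defining formula. So that length has no elementary bound in $k$.

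\smallskip\noindent{\em Lower bound in item 1.}
We use the bounded form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{AM,GD}: every elementary relation has a Diophantine definition whose witnesses, when they exist, can be bounded by an elementary function of the arguments.

Let a machine decide a set of natural numbers $e$ in time $t_{p(|e|)}$, with $p$ elementary. The relation ``the machine accepts $e$ within $t$ steps'' is elementary. After adding auxiliary unknowns, it is defined by a fixed system in $e,t,y_1,\dots,y_l$ whose equations are linear or of the form $y_j=y_i^2$. Given $e$, choose $k_0\ge p(|e|)$ with $t_{k_0}\ge e$, and put $t=t_{k_0}$. For $k=k_0+O(1)$, the machine accepts $e$ if and only if the system has a solution in $\{0,\dots,t_k\}^l$.

Take the previous loop without the condition $c\le a_k$, and add variables $y_j$ that do not change. Add to $I$ the bounds $0\le y_j\le a_k$ and the linear equations, with $a_{k_0}$ in place of $t$. Besides (\ref{eq:tower}), let $G$ contain $\neg(c<y_j<c+1)$ for every $j$, and $c=y_i\rightarrow y_j=s$ for every equation $y_j=y_i^2$.

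An input in $I\cap G_{t_k+1}$ has $a_i=t_i$, and its $y_j$ are natural numbers solving the system. Conversely, a solution bounded by $t_k$ gives an input in $I\cap G_\infty$. By Lemma \ref{le:gadget}, $\NT(P)$ is semi-algebraic if and only if $e$ is rejected. The loop $P$ has type R, the reduction is elementary, and {\sc Tower} is closed under complement. \qed
\end{proof}

\begin{remark}
All these lower bounds use only rational affine assignments and Boolean combinations of linear inequalities. For such loops with real eigenvalues, termination itself is only coNP-complete \cite{FHG}.
\end{remark}

\section{Conclusion}\label{sec:con}

We have studied when the non-termination set of a loop with an arbitrary Tarski guard can itself be written as a Tarski formula. For solvable assignments whose eigenvalues have real powers, the question is decidable and {\sc Tower}-complete. For diagonalizable linear assignments, it is equivalent to Simple Positivity. In both cases the procedure produces the formula when there is one. In the second case we have no complexity bound, because the constant in Proposition \ref{pr:ev} is not effective.

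We have not settled the case of matrices that have both a non-trivial Jordan block and an eigenvalue with no real power. An algorithm covering that case as well would decide the general Positivity Problem.

\end{document}
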